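# A globally linearly convergent method for degenerate low-rank SDP problems

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study convex semidefinite programming (SDP) problems whose factorized feasible set may be singular, even at the optimal solution. Starting from the feasible method of Tang and Toh, we design a rank-adaptive method that needs neither constraint nondegeneracy nor a perturbation of the data. Under a quadratic growth condition with condition number $\kappa$, it reaches accuracy $\epsilon$ with $O(\log(1/\epsilon))$ factorizations of a damped projection system and $O(\kappa^2\log(r^*/\epsilon))$ gradient and eigenvector steps, where $r^*$ is the optimal rank. For linear and convex quadratic SDP problems with a unique solution, the growth condition is equivalent to strict complementarity, and the linear rate holds from any starting point. The search rank never exceeds $r^*$, and only $O(r^*)$ columns are stored. One regular feasible point suffices to make every outer iterate exactly feasible. We also show that the linear systems are essential: first-order methods started from zero, including ADMM, need $\Omega(\epsilon^{-1/2})$ iterations on some problems with $\kappa=12$.

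**keywords:** semidefinite programming, feasible method, degeneracy, linear convergence, Bures–Wasserstein distance

## 1 Introduction

### 1.1 Low rank SDP problem and the feasible method

Let $\phi:\mathbb S^n\to\mathbb R$ be convex and continuously differentiable, and let $\mathcal A(X)=(\langle A_i,X\rangle)_{i=1}^m$. We study

$$
\phi^*:=\min\{\phi(X):\ \mathcal A(X)=b,\ X\in\mathbb S^n_+\}.\tag{SDP}
$$

Nonnegative variables and fixed blocks can be expressed in this form. We write $\mathcal X^*$ for the solution set and $r^*$ for the largest rank of a solution, with $r^*:=1$ if $\mathcal X^*=\{0\}$.

The factorization $X=RR^\top$ of Burer and Monteiro [3] turns the feasible set into the variety

$$\Omega_r:=\{R\in\mathbb R^{n\times r}:\ \mathcal A(RR^\top)=b\}.$$

Tang and Toh [16] solve (SDP) by Riemannian gradient steps on $\Omega_r$, and they append columns to escape from saddle points. Their projections and retractions are linear systems with the matrix

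$$Q(R):=\big(4\langle A_iR,A_jR\rangle\big)_{i,j=1}^m.$$

For sparse data this matrix is often sparse, unlike the Schur complement matrix of an interior point method. A point $R$ is *regular*, that is, it satisfies LICQ, if $Q(R)\succ0$.

### 1.2 Three difficulties

The analysis in [16] leaves three difficulties open.

*Degeneracy.* The convergence theorems assume that every point of $\Omega_r$ is regular. A random perturbation of $b$ ensures this. However, if the unique solution is singular, then $\lambda_{\min}(Q)$ near it tends to zero as the perturbation is removed, and the constants in those theorems are no longer controlled. If $m>nr$, there are no regular points at all.

*Rate.* The global rate is sublinear. The linear rate is local, and it assumes that the optimal rank has already been identified.

*Rank.* Tang and Toh observe that the search rank stays within a small multiple of $r^*$ in practice, but that their theory allows it to reach $n$ [16, Section 3.4]. The result of Zhang [21], which they cite as evidence, concerns problems without linear constraints.

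### 1.3 Our results

We modify the method so that all three difficulties disappear under one growth condition (Assumption 1). Its condition number $\kappa$ involves neither the eigenvalues of $Q$ nor an error bound for the dual problem.

- **Rate and rank (Theorem 1).** Every stage, including the first, divides the bounds on the objective error and the infeasibility by four. A stage uses one factorization and $O(\kappa^2)$ inner iterations. Each iterate that it produces has at most $r^*$ columns, although $r^*$ is not an input.
- **Feasibility (Theorem 2).** Given one regular feasible point with $r_0$ columns, each iterate retracts to a regular feasible point with at most $r^*+r_0$ columns. The conditioning of the given point enters the complexity only through a logarithm.
- **Dual variable (Theorem 3).** If the solution is unique, an approximate KKT multiplier is recovered in $20\kappa^2$ further steps.
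- **Lower bounds (Section 6).** First-order methods cannot achieve a linear rate that depends only on $\kappa$. The factor $\kappa^2$ is necessary for methods that create one column per iteration.

The main idea is to work in a Bures–Wasserstein ball of radius $D$ around $RR^\top$, and to measure infeasibility in the norm defined by $(Q(R)+D^2I)^{-1}$. After subtracting a damped least squares multiplier, the problem in this ball has the same conditioning for every $D$, however singular $Q(R)$ is. Solving it to a fixed relative accuracy halves $D$.

These results concern the modified method, whose inner iterates are infeasible. We make no new claim about Algorithm 1 of [16] as it stands.

### 1.4 Relation to earlier work

Our subproblem is a damped and localized form of the $Q^{-1}$-weighted augmented Lagrangian problem that [16, Section 5] uses to refine the dual variable. Damping a degenerate multiplier system is familiar from stabilized SQP [18]. Conditional gradient steps in shrinking neighbourhoods were used for polytopes by Garber and Hazan [9]. Such steps on a quadratic penalty, with a sketch in place of the matrix variable, are due to Yurtsever et al. [19, 20]. Our sketch is Frequent Directions [10].

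The storage-optimal methods of [7, 20] have sublinear guarantees. Local linear convergence is known for a factorized exact penalty method [1], and for ADMM [12] and PDHG [11], which work with full matrices. The spectral bundle method converges linearly after an initial phase, at a rate that depends on the growth of the dual problem [5]. Wang and Kılınç-Karzan [17] combine low storage with an eventual linear rate for a class of exact relaxations. The linearly convergent Frank–Wolfe methods of [8, 15] treat a single trace constraint, and [15] also controls the rank. The staircase result of [13] bounds the number of rank increases, but not the work at each rank.

To our knowledge, no earlier method for general linear constraints combines a global linear rate, $O(r^*)$ columns, and a complexity that is independent of primal degeneracy.

### 1.5 Organization of this paper

Section 2 introduces the growth condition. Section 3 develops the algorithm and proves its convergence. Sections 4 and 5 treat exact feasibility and the dual variable. Section 6 gives the lower bounds, and Section 7 concludes.

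### 1.6 Notations

We use $\|\cdot\|$ for the Euclidean and Frobenius norms, $\|\cdot\|_2$ for the spectral norm and $\|\cdot\|_*$ for the nuclear norm. We scale the constraints so that

$$\|\mathcal A^*(\lambda)\|_2\le\|\lambda\|,\qquad\text{equivalently}\qquad\|\mathcal A(X)\|\le\|X\|_*.$$

Let $e(X):=\mathcal A(X)-b$. A *multiplier* of $X^*\in\mathcal X^*$ is a vector $\lambda^*$ such that $S^*:=\nabla\phi(X^*)-\mathcal A^*(\lambda^*)\succeq0$ and $S^*X^*=0$. It is *strictly complementary* if $\operatorname{rank}X^*+\operatorname{rank}S^*=n$. For $X\succeq0$, let $\operatorname{tail}_r(X)$ be the sum of all but the $r$ largest eigenvalues of $X$.

The Bures–Wasserstein distance is

$$d(X,Y):=\min\{\|U-V\|:\ UU^\top=X,\ VV^\top=Y\}.$$

It is a continuous metric on $\mathbb S^n_+$, and the minimum is unchanged if we fix any factor $U$ with at least $n$ columns; see [2]. We use four consequences.

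- **(B1)** If $X=RR^\top$ and $Y\succeq0$, then $Y=(R+H)(R+H)^\top+W$ for some $H$ and $W\succeq0$ with $\|H\|^2+\operatorname{Tr}W=d(X,Y)^2$.
- **(B2)** Every such representation of $Y$ satisfies $d(X,Y)^2\le\|H\|^2+\operatorname{Tr}W$.
- **(B3)** $\|X-Y\|_*\le(\sqrt{\operatorname{Tr}X}+\sqrt{\operatorname{Tr}Y})\,d(X,Y)$.
- **(B4)** If $\operatorname{rank}Y\le r$, then $\operatorname{tail}_r(X)\le d(X,Y)^2$.

The first two follow by padding $R$ with zero columns. The third follows from $X-Y=U(U-V)^\top+(U-V)V^\top$, and the last is the Eckart–Young theorem.

## 2 The growth condition

For $\rho>0$, define the error function

$$g(X):=\phi(X)-\phi^*+\rho\|e(X)\|.$$

**Assumption 1.** We are given $X_0=R_0R_0^\top$ and $D_0,\mu,L>0$. With $\tau:=(\|R_0\|+8D_0)^2$, the following hold for some $\rho>0$ and $G,\beta\ge0$.

1. $\mathcal X^*\neq\emptyset$ and $d(X_0,\mathcal X^*)\le D_0$.
2. $g(X)\ge\mu\,d(X,\mathcal X^*)^2$ for all $X\succeq0$ with $d(X,X_0)\le8D_0$.
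3. $\|\nabla\phi(X)\|_2\le G$ and $\|\nabla\phi(X)-\nabla\phi(Y)\|_2\le\beta\|X-Y\|_*$ for all $X,Y\succeq0$ of trace at most $\tau$.
4. $L\ge\max\{\mu,\ \rho+G+2\beta\tau\}$.

We call $\kappa:=L/\mu$ the condition number. The radius $D_0$ need not be small. For example, one may take $R_0=0$ and let $D_0^2$ bound the trace of a solution.

**Lemma 1.** *Under Assumption 1, every $X^*\in\mathcal X^*$ with $d(X^*,X_0)<8D_0$ has a multiplier with $\|\lambda^*\|\le\rho$. If $X^*$ is the only solution, this multiplier can be chosen so that $S^*\succeq\mu\Pi^*$, where $\Pi^*$ is the orthogonal projector onto $\ker X^*$.*

*Proof.* The point $X^*$ is a local, hence global, minimizer of the convex function $g$ on $\mathbb S^n_+$. The optimality condition gives the first claim.

If $X=UU^\top$ and $X^*=VV^\top$, then $\Pi^*(U-V)=\Pi^*U$. Thus $d(X,X^*)^2\ge\langle\Pi^*,X\rangle$. When the solution is unique, $X^*$ therefore also minimizes $g(X)-\mu\langle\Pi^*,X\rangle$. The optimality condition for this function gives the second claim. ∎

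So for a unique solution, Assumption 1 implies strict complementarity. We next prove the converse for

$$\phi(X)=\langle C,X\rangle+h(\mathcal M(X)),\tag{1}$$

where $\mathcal M:\mathbb S^n\to\mathbb R^p$ is linear and $h$ is strongly convex with a locally Lipschitz gradient. This includes all linear and convex quadratic objectives. After rescaling $\mathcal M$, we may assume that $h-\|\cdot\|^2$ is convex. The argument is close to those of Ding and Udell [6] and Ding [4], and we give it to show what $\mu$ depends on.

**Proposition 1.** *Let $\phi$ have the form (1). Let $X^*\in\mathcal X^*$ have a strictly complementary multiplier $\lambda^*$, and let $\gamma$ be the smallest positive eigenvalue of $X^*$. Fix $\rho>\|\lambda^*\|$ and $\tau>\operatorname{Tr}X^*$. There is $\mu>0$ such that $g(X)\ge\mu\,d(X,\mathcal X^*)^2$ for all $X\succeq0$ with $\operatorname{Tr}X\le\tau$ and $\|X-X^*\|\le\gamma/2$. If $X^*$ is the only solution, the restriction $\|X-X^*\|\le\gamma/2$ is not needed.*

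*Proof.* Define $\mathcal E:=\big(\mathcal M,\ \sqrt{(\rho-\|\lambda^*\|)/(2\tau)}\,\mathcal A\big)$, and let $\|\mathcal E\|$ be its norm from $\|\cdot\|_*$ to $\|\cdot\|$. Since $\|e(X)\|\le2\tau$, strong convexity gives

$$g(X)\ge\langle S^*,X\rangle+\|\mathcal E(X-X^*)\|^2.$$

Write $X^*=VY^*V^\top$ with $V^\top V=I$ and $Y^*\succeq\gamma I$. Let $s$ be the smallest positive eigenvalue of $S^*$. Let $\nu$ be the smallest positive singular value of $Y\mapsto\mathcal E(VYV^\top)$, and let $\mathcal K$ be the kernel of this map. An empty minimum is read as $+\infty$.

Put $Y:=V^\top XV$. Projecting a factor of $X$ onto the range of $V$ gives $d(X,VYV^\top)^2\le g(X)/s$. Let $Y'$ be the orthogonal projection of $Y$ onto $Y^*+\mathcal K$. By (B3),

$$\|Y-Y'\|\le\nu^{-1}\big(1+2\|\mathcal E\|\sqrt{\tau/s}\big)\sqrt{g(X)}.$$

Every positive semidefinite element of $V(Y^*+\mathcal K)V^\top$ is optimal. Indeed, it has the same images as $X^*$ under $\mathcal A$ and $\mathcal M$, and it is orthogonal to $S^*$. Hence uniqueness forces $\mathcal K=\{0\}$ and $Y'=Y^*$. Without uniqueness, $\|Y'-Y^*\|\le\|X-X^*\|\le\gamma/2$. In both cases $Y'\succeq(\gamma/2)I$, and $VY'V^\top\in\mathcal X^*$.

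For $E:=Y^{1/2}-Y'^{1/2}$ we have $Y-Y'=Y^{1/2}E+EY'^{1/2}$. Taking the inner product with $E$ gives $\|E\|\le\sqrt{2/\gamma}\,\|Y-Y'\|$. Since $d(VYV^\top,VY'V^\top)\le\|E\|$, the claim holds whenever

$$\frac1{\sqrt\mu}\ \ge\ \frac1{\sqrt s}+\sqrt{\frac2\gamma}\cdot\frac{1+2\|\mathcal E\|\sqrt{\tau/s}}{\nu}.\qquad∎$$

For a unique, strictly complementary solution, Assumption 1 therefore holds at every $R_0$, with suitable constants. Without uniqueness, it holds near every strictly complementary solution. Neither Slater's condition nor surjectivity of $\mathcal A$ is required.

## 3 Algorithm

Throughout this section Assumption 1 holds, and we set

$$\theta:=10^{-4}/\kappa,\qquad\sigma:=L/\theta,\qquad T:=\lceil1600/\theta^2\rceil.$$

We have not tried to optimize these constants. We call $(R,D)$ *admissible* if $D>0$ and the centre $X_c:=RR^\top$ satisfies

$$d(X_c,\mathcal X^*)\le D,\qquad d(X_c,X_0)\le8D_0-8D.$$

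The pair $(R_0,D_0)$ is admissible. For an admissible pair we have $8D\le\sqrt\tau$. Moreover, every matrix within distance $4D$ of $X_c$ is at distance less than $8D_0$ from $X_0$, and has trace at most $\tau$. All points at which we use Assumption 1 below are of this kind.

Fix an admissible pair. By (B1), there is a solution

$$X^*=(R+H^*)(R+H^*)^\top+W^*,\qquad W^*\succeq0,\quad\|H^*\|^2+\operatorname{Tr}W^*\le D^2.\tag{2}$$

Let $\lambda^*$ be any multiplier of $X^*$ with $\|\lambda^*\|\le\rho$. One exists by Lemma 1.

### 3.1 The damped projection system

Let $J(H):=\mathcal A(RH^\top+HR^\top)$, so that $J^*(\lambda)=2\mathcal A^*(\lambda)R$ and $Q(R)=JJ^*$. Define

$$P:=Q(R)+D^2I,\qquad\|\lambda\|_P^2:=\lambda^\top P\lambda,\qquad|v|^2:=v^\top P^{-1}v.$$

Since $J^*P^{-1}J\preceq I$ and $P\succeq D^2I$, every $H$ and every $E\in\mathbb S^n$ satisfy

$$\big|\mathcal A(RH^\top+HR^\top+E)\big|\le\|H\|+\|E\|_*/D.\tag{3}$$

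Put $S(\lambda):=\nabla\phi(X_c)-\mathcal A^*(\lambda)$ and

$$q(\lambda):=\|2S(\lambda)R\|^2+D^2\|\lambda\|^2.$$

The minimizer of $q$ is the damped least squares multiplier

$$\bar\lambda:=P^{-1}J\big(2\nabla\phi(X_c)R\big),\qquad\text{and}\qquad q(\lambda)=q(\bar\lambda)+\|\lambda-\bar\lambda\|_P^2.\tag{4}$$

At a regular point and with $D=0$, the matrix $2S(\bar\lambda)R$ is the Riemannian gradient.

**Lemma 2.** *We have*

$$\|2S(\bar\lambda)R\|^2+D^2\|\bar\lambda\|^2+\|\lambda^*-\bar\lambda\|_P^2\le5L^2D^2.$$

*Proof.* By (4), the left-hand side equals $q(\lambda^*)$. Complementarity and (2) give $S^*(R+H^*)=0$, so $\|S^*R\|\le(G+\rho)D$. By (B3),

$$\|(\nabla\phi(X_c)-\nabla\phi(X^*))R\|\le2\beta\tau D.$$

Thus $\|S(\lambda^*)R\|\le LD$, and $q(\lambda^*)\le4L^2D^2+\rho^2D^2$. ∎

### 3.2 Gradient and escaping steps

Define the convex functions

$$\mathcal L(X):=\phi(X)-\langle\bar\lambda,e(X)\rangle,\qquad\Psi(X):=\mathcal L(X)+\frac\sigma2|e(X)|^2.$$

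Note that $\Psi(X^*)=\phi^*$. We decrease $\Psi$ over the matrices

$$X=UU^\top+W,\qquad U=R+H,\quad\|H\|\le D,\quad W\succeq0,\quad\operatorname{Tr}W\le4D^2.\tag{5}$$

Start from $H=0$ and $W=0$. For $t=0,\dots,T-1$, perform the following *inner iteration*.

1. Form $S:=\nabla\Psi(X)=\nabla\phi(X)-\mathcal A^*\big(\bar\lambda-\sigma P^{-1}e(X)\big)$.
2. Set $\widehat H:=-D\,SU/\|SU\|$, or $\widehat H:=0$ if $SU=0$.
3. Find $u_t$ with $\|u_t\|\le1$ and $u_t^\top Su_t\le\min\{\lambda_{\min}(S),0\}+\theta L/8$. Set $\widehat W:=4D^2u_tu_t^\top$.
4. With $\alpha:=2/(t+2)$, replace $(H,W)$ by $(1-\alpha)(H,W)+\alpha(\widehat H,\widehat W)$.

These steps preserve (5). The objective is not convex in $H$, but the variable $W$ compensates for this.

**Lemma 3.** *After $T$ inner iterations, $\Psi(X)\le\phi^*+\theta LD^2$.*

*Proof.* Let $a_t$ be the value of $\Psi(X)-\phi^*$ before iteration $t$. Put $\Delta:=H^*-H$. Then

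$$X^*-X=U\Delta^\top+\Delta U^\top+(\Delta\Delta^\top+W^*)-W.$$

The matrix in parentheses is positive semidefinite, and its trace is at most

$$(\|H^*\|+D)^2+D^2-\|H^*\|^2\le4D^2.$$

Let $K:=\widehat H-H$. The choices in steps 2 and 3, followed by convexity of $\Psi$, give

$$2\langle SU,K\rangle+\langle S,\widehat W-W\rangle\le\langle S,X^*-X\rangle+\tfrac12\theta LD^2\le-a_t+\tfrac12\theta LD^2.\tag{6}$$

We now bound the second order terms. By (2), (3) and (5),

$$|e(X)|=|\mathcal A(X-X^*)|\le2D+(5D^2+D^2)/D=8D.$$

Lemma 2 gives $\|\bar\lambda\|\le3L$, so $\|\nabla\mathcal L(X)\|_2\le4L$. Since $\|P^{-1}v\|\le|v|/D$, we get $\|S\|_2\le4L+8\sigma\le9\sigma$.

The change in $X$ during the iteration is

$$
\begin{aligned}
\delta X&=\alpha(UK^\top+KU^\top+\widehat W-W)+\alpha^2KK^\top\\
&=\alpha(RK^\top+KR^\top)+\alpha\big[HK^\top+KH^\top+\alpha KK^\top+\widehat W-W\big].
\end{aligned}
$$

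Here $\|K\|\le2D$, and the bracket has nuclear norm at most $16D^2$. Hence $|\mathcal A(\delta X)|\le18\alpha D$ by (3), and $\|\delta X\|_*\le6\alpha\sqrt\tau D$. We insert these bounds and (6) into

$$\Psi(X+\delta X)\le\Psi(X)+\langle S,\delta X\rangle+\frac\beta2\|\delta X\|_*^2+\frac\sigma2|\mathcal A(\delta X)|^2.$$

As $36\sigma+18\beta\tau+162\sigma\le200\sigma$, we obtain

$$a_{t+1}\le(1-\alpha)a_t+\tfrac12\alpha\theta LD^2+200\alpha^2\sigma D^2.$$

Since $\alpha=1$ for $t=0$, induction gives $a_t\le\frac12\theta LD^2+800\sigma D^2/(t+2)$ for $t\ge1$. The choice of $T$ finishes the proof. ∎

### 3.3 A damped Newton correction

The norm $|\cdot|$ is too weak for us to apply the growth condition to $X$ directly. One more solve with $P$ repairs this. For the final inner iterate $X=UU^\top+W$, define

$$F:=J^*P^{-1}e(X),\qquad X':=(U-F)(U-F)^\top+W.\tag{7}$$

**Lemma 4.** *The matrix $X'$ satisfies*

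$$d(X',X_c)\le3D,\qquad\|e(X')\|\le28\theta D^2,\qquad g(X')\le\mu D^2/36,\qquad d(X',\mathcal X^*)\le D/6.$$

*Proof.* Write $e:=e(X)$. Since $\lambda^*$ is a multiplier, $\phi(X)-\langle\lambda^*,e\rangle\ge\phi^*$. By Lemma 2,

$$\mathcal L(X)-\phi^*\ge\langle\lambda^*-\bar\lambda,e\rangle\ge-3LD|e|.$$

Together with Lemma 3, this shows that $z:=|e|/(\theta D)$ satisfies $z^2/2-3z\le1$. Thus $|e|\le7\theta D$.

We have $e=J(F)+e'$ with $e':=D^2P^{-1}e$, and $\|F\|^2+\|e'\|^2/D^2=|e|^2$. Therefore $\|F\|\le7\theta D\le D$ and $\|e'\|\le7\theta D^2$. By (B2), $d(X',X_c)^2\le8D^2$. Next,

$$X'-X=-(RF^\top+FR^\top)+E,\qquad E:=FF^\top-HF^\top-FH^\top,$$

where $\|E\|_*\le21\theta D^2$. So $e(X')=e'+\mathcal A(E)$ has norm at most $28\theta D^2$.

Lemma 2 and (B3) give $\|\nabla\mathcal L(X')\|_2\le4L$ and

$$\|2\nabla\mathcal L(X')R\|\le\|2S(\bar\lambda)R\|+12\beta\tau D\le9LD.$$

By convexity,

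$$\mathcal L(X')\le\mathcal L(X)+\langle\nabla\mathcal L(X'),X'-X\rangle\le\phi^*+(1+63+84)\theta LD^2.$$

Finally,

$$g(X')\le\mathcal L(X')-\phi^*+(\|\bar\lambda\|+\rho)\|e(X')\|\le260\,\theta LD^2\le\mu D^2/36.$$

The bound on $d(X',\mathcal X^*)$ now follows from Assumption 1. ∎

### 3.4 Controlling the rank

The final matrix $W$ is $\sum_{t<T}v_tv_t^\top$, where

$$v_t:=\sqrt{\frac{8(t+1)}{T(T+1)}}\;D\,u_t.$$

The weights are known in advance, so these columns can be compressed as they arrive.

A *sketch of size $\ell$* [10] starts from $B=0$. On receiving a vector $v$, it replaces $B$ by $B+vv^\top$. If the rank is then $\ell$, it subtracts the smallest positive eigenvalue from all $\ell$ positive eigenvalues. Its *loss* is the total trace subtracted. We recall the standard estimate.

**Lemma 5.** *Let $Y$ be the sum of $vv^\top$ over the vectors received. Then $0\preceq B\preceq Y$. If $\ell\ge2r$, the loss $\operatorname{Tr}(Y-B)$ is at most $2\operatorname{tail}_r(Y)$.*

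*Proof.* The matrix $E:=Y-B$ is a nonnegative combination of orthogonal projectors of rank $\ell$. Hence $0\preceq E\preceq Y$ and $\|E\|_2\le\operatorname{Tr}E/\ell$. By monotonicity of eigenvalues,

$$\operatorname{Tr}E\le r\|E\|_2+\operatorname{tail}_r(E)\le\tfrac12\operatorname{Tr}E+\operatorname{tail}_r(Y).\qquad∎$$

### 3.5 The rank-adaptive method and its convergence analysis

**Algorithm 1.** The input is $R_0,D_0,\mu,L$. Set $\ell:=2$. For $k=0,1,\dots$, perform the following stage with $R:=R_k$ and $D:=D_k:=2^{-k}D_0$.

1. Factorize $P=Q(R)+D^2I$, and compute $\bar\lambda$ from (4).
2. Run $T$ inner iterations, passing each $v_t$ to a new sketch $B$ of size $\ell$.
3. Compute $F$ from (7), and pass the columns of $U-F$ to the sketch.
4. If the loss exceeds $D^2/18$, double $\ell$ and return to step 2.
5. Let $r\ge0$ be minimal with $\operatorname{tail}_r(B)\le D^2/36$. Let $R_{k+1}\in\mathbb R^{n\times r}$ be a factor of the best rank-$r$ approximation of $B$.

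**Theorem 1.** *Suppose Assumption 1 holds. Then $X_k:=R_kR_k^\top$ converges to a solution of (SDP), and the following hold for every $k\ge1$.*

*(a) The errors satisfy*

$$d(X_k,\mathcal X^*)\le2^{-k}D_0,\qquad\|\mathcal A(X_k)-b\|\le4^{-k}D_0^2,\qquad|\phi(X_k)-\phi^*|\le4^{-k}LD_0^2.$$

*(b) The matrix $R_k$ has at most $r^*$ columns, and the sketch size is always less than $4r^*$.*

*(c) Computing $R_k$ takes $k$ factorizations and at most $(k+\lceil\log_2r^*\rceil)\,T$ inner iterations, where $T=O(\kappa^2)$ with an absolute constant.*

*Proof.* Suppose $(R_k,D_k)$ is admissible, and write $D=D_k$. The outer products of the vectors passed to the sketch sum to $X'$. By Lemma 4 and (B4),

$$\operatorname{tail}_{r^*}(X')\le D^2/36.$$

Lemma 5 shows that step 4 doubles $\ell$ only if $\ell<2r^*$. Thus $\ell<4r^*$, and there are at most $\lceil\log_2r^*\rceil$ doublings in the whole run. Since $B\preceq X'$, we also have $\operatorname{tail}_{r^*}(B)\le D^2/36$. So step 5 selects $r\le r^*$.

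Steps 4 and 5 ensure that

$$0\preceq X_{k+1}\preceq X',\qquad\operatorname{Tr}(X'-X_{k+1})\le D^2/12.$$

By (B2) and Lemma 4,

$$d(X_{k+1},\mathcal X^*)\le\frac D{\sqrt{12}}+\frac D6\le\frac D2,\qquad d(X_{k+1},X_k)\le4D.$$

Hence $(R_{k+1},D_{k+1})$ is admissible, and the argument applies to every stage by induction. Furthermore,

$$\|e(X_{k+1})\|\le28\theta D^2+D^2/12\le D_{k+1}^2,$$

$$\phi(X_{k+1})-\phi^*\le g(X')+GD^2/12\le LD_{k+1}^2.$$

The matching lower bound follows from $g(X_{k+1})\ge0$ and $\rho\le L$. This proves (a)–(c). The distances $d(X_{k+1},X_k)$ are summable, so $X_k$ converges, and its limit is optimal by (a). ∎

**Remark 1 (storage).** For objectives of the form (1), the inner iteration uses $W$ only through $\mathcal A(W)$ and $\mathcal M(W)$, which can be updated recursively. It needs $S$ only as an operator. With $R_0=0$, the working storage is therefore $O(nr^*+m+p)$, in addition to the data and the factorization of $P$. Damping adds no off-diagonal entries to $Q(R)$.

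**Remark 2 (weaker growth).** Suppose that item 2 of Assumption 1 is replaced by $g\ge\mu\,d(\cdot,\mathcal X^*)^\eta$ for some $\eta>2$. In stage $k$, use

$$\theta_k:=10^{-4}\min\{1,\ \mu(D_k/6)^{\eta-2}/L\}$$

in place of $\theta$. Then $260\theta_kLD_k^2\le\mu(D_k/6)^\eta$, so the proof gives (a) and (b) unchanged, with $O(\theta_k^{-2})$ inner iterations per stage. By the Łojasiewicz inequality, such an $\eta$ exists if $\phi$ is semialgebraic and $\rho$ exceeds the norm of a multiplier. Thus the rank bound and the logarithmic number of factorizations extend to every linear or convex quadratic SDP problem that has a KKT point.

## 4 Retraction from a single regular point

A Newton retraction at $R_k$ may fail because $Q(R_k)$ is singular. We instead absorb the residual in a small multiple of a fixed regular point.

Let $Z\in\Omega_{r_0}$ be regular, let $J_Z$ be the map $J$ at $Z$, and put

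$$\omega:=\sqrt{\lambda_{\min}(Q(Z))},\qquad\Gamma:=\max\{\phi(VV^\top)-\phi^*:\ \|V-Z\|\le\omega/4\}.$$

The starting point required in [16] is such a point. If $\mathcal A$ is surjective, so is the square root of any positive definite feasible matrix.

**Theorem 2.** *Suppose Assumption 1 holds. For $k\ge1$, let $a:=8D_k^2/\omega^2$. The iteration*

$$H\leftarrow J_Z^*Q(Z)^{-1}\big(-e(X_k)/a-\mathcal A(HH^\top)\big),$$

*started at zero, converges linearly with ratio $1/2$. For its limit $H$, the matrix*

$$\widetilde R_k:=(1+a)^{-1/2}\big[R_k,\ \sqrt a\,(Z+H)\big]$$

*is a regular feasible point with at most $r^*+r_0$ columns, and*

$$\phi(\widetilde R_k\widetilde R_k^\top)-\phi^*\le(L+8\Gamma/\omega^2)\,4^{-k}D_0^2.$$

*Proof.* We have $\|J_Z^*Q(Z)^{-1}\|_2=1/\omega$, and $\|e(X_k)\|/a\le\omega^2/8$ by Theorem 1. On the ball $\|H\|\le\omega/4$, the iteration map has values of norm at most $3\omega/16$ and Lipschitz constant at most $1/2$. Its fixed point satisfies

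$$\mathcal A\big((Z+H)(Z+H)^\top\big)=b-e(X_k)/a.$$

This gives $\mathcal A(\widetilde R_k\widetilde R_k^\top)=b$.

Since $\|J_{Z+H}-J_Z\|_2\le2\|H\|\le\omega/2$, we have $Q(Z+H)\succ0$. Appending columns can only increase $Q$, so $\widetilde R_k$ is regular. By convexity, its objective error is at most $(LD_k^2+a\Gamma)/(1+a)$. ∎

One factorization of $Q(Z)$ serves all stages. The extra columns do not accumulate, because the next stage starts from $R_k$.

## 5 Dual refinement

In a degenerate problem, $S(\bar\lambda)$ need not be nearly positive semidefinite, even when $X_k$ is very accurate. We correct it by a perceptron iteration in the metric $P$.

Use the notation of Subsection 3.1 with $(R,D)=(R_k,D_k)$, and start from $\lambda=\bar\lambda$. As long as there is a unit vector $u$ with $R^\top u=0$ and $u^\top S(\lambda)u<0$, set

$$\lambda\leftarrow\lambda-\tfrac12\mu D^2P^{-1}\mathcal A(uu^\top).\tag{8}$$

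**Theorem 3.** *Suppose Assumption 1 holds and $\mathcal X^*=\{X^*\}$ with $X^*\ne0$. Let $\gamma$ be the smallest positive eigenvalue of $X^*$. Let $k\ge1$ satisfy $2D_k\le\sqrt\gamma$ and $8\beta\sqrt\tau D_k\le\mu$. Then $\operatorname{rank}R_k=r^*$, and (8) stops after at most $20\kappa^2$ updates. At termination,*

$$\|S(\lambda)R_k\|\le\tfrac52LD_k,\qquad S(\lambda)\succeq-\frac{10LD_k}{\sqrt\gamma}\,I.$$

*Proof.* By (2) and Weyl's inequality, the $r^*$-th singular value of $R$ is at least $\sqrt\gamma-D\ge\sqrt\gamma/2$. Theorem 1(b) then gives $\operatorname{rank}R=r^*$.

Choose $\lambda^*$ as in the second part of Lemma 1. If $u$ is a unit vector with $R^\top u=0$, then (2) gives $u^\top X^*u\le D^2$. Hence $\|\Pi^*u\|^2\ge1-D^2/\gamma\ge3/4$, and

$$u^\top S(\lambda^*)u\ge\tfrac34\mu-2\beta\sqrt\tau D\ge\mu/2.$$

At each update we therefore have $\langle\mathcal A(uu^\top),\lambda-\lambda^*\rangle\ge\mu/2$. Also $|\mathcal A(uu^\top)|\le1/D$ by (3). So each update decreases $\|\lambda-\lambda^*\|_P^2$ by at least $\mu^2D^2/4$. By Lemma 2 this quantity starts at no more than $5L^2D^2$, which bounds the number of updates.

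At termination $\|\lambda-\bar\lambda\|_P\le2\sqrt5LD$, so (4) gives $q(\lambda)\le25L^2D^2$. This is the first estimate. Let $\Pi$ be the orthogonal projector onto the range of $R$. Then $\|S(\lambda)\Pi\|_2\le5LD/\sqrt\gamma$. In the identity

$$S(\lambda)=(I-\Pi)S(\lambda)(I-\Pi)+S(\lambda)\Pi+\Pi S(\lambda)(I-\Pi),$$

the first term is positive semidefinite by the stopping rule. The second estimate follows. ∎

## 6 Lower bounds

### 6.1 The linear systems are necessary

Consider a linear SDP problem with cost $C$ and $\mathcal A\mathcal A^*=I$. By a *first-order method* we mean one that builds matrices and vectors from $I$, $C$ and $b$, using:

- linear combinations, with arbitrary coefficients;
- the maps $\mathcal A$ and $\mathcal A^*$;
- any matrix operation that preserves every block-diagonal structure common to its arguments, such as a product, an exponential, or the projection onto $\mathbb S^n_+$.

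ADMM and PDHG started from zero are of this kind. The following construction adapts the chain argument used by Ouyang and Xu [14] for linearly constrained problems.

**Proposition 2.** *For every $k\ge1$, there is a linear SDP problem with $\mathcal A\mathcal A^*=I$ that satisfies Assumption 1 with $R_0=0$, $D_0=2$, $\rho=2$, $L=3$ and $\mu=1/4$, and has the following property. Every $X\succeq0$ produced by a first-order method with at most $k$ applications of $\mathcal A^*$ has $g(X)\ge1/(128k^2)$.*

*Proof.* Let $N:=2k$ and $a:=N^{-3/2}/4$. Index the rows by $0$ and by $j,j',j''$ for $1\le j\le N$. Write $x_j:=X_{0j}$ and $z_j:=X_{j'j''}$ for $1\le j\le N$, and put $x_0=z_0:=0$. Minimize $\operatorname{Tr}X-X_{00}$ subject to

$$X_{00}=1,\qquad x_j-x_{j-1}+z_j+z_{j-1}=a\,\delta_{j1}\quad(1\le j\le N).$$

We number these constraints $0,\dots,N$. Their matrices are orthogonal, and they become orthonormal after we divide those with $j\ge2$ by $\sqrt2$.

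Let $w$ have entries $w_0=1$ and $w_j=a$ for $1\le j\le N$, and zeros elsewhere. Then $X^*:=ww^\top$ is feasible. For the unscaled constraints take the multipliers $y_0:=-Na^2$ and $y_j:=2a(N-j+1)$, and put $y_{N+1}:=0$. Note that $0\le y_j\le1/2$ for $j\ge1$. If $X=UU^\top$ and $U_i$ denotes row $i$ of $U$, then

$$
\begin{aligned}
\langle S^*,X\rangle&=\sum_j\|U_j-aU_0\|^2+\sum_j\big(X_{j'j'}+X_{j''j''}-(y_j+y_{j+1})z_j\big)\\
&\ge\sum_j\|U_j-aU_0\|^2+\frac12\sum_j\big(\|U_{j'}\|^2+\|U_{j''}\|^2\big).
\end{aligned}\tag{9}
$$

Thus $S^*\succeq0$ and $\langle S^*,X^*\rangle=0$, so $X^*$ is optimal. After scaling, $\|\lambda^*\|^2\le N^2a^4+8N^3a^2\le1$. Hence

$$g(X)\ge\langle S^*,X\rangle+|X_{00}-1|.\tag{10}$$

By (9) and the triangle inequality,

$$d(X,X^*)\le\|U-wU_0\|+\|w\|\,\big|\|U_0\|-1\big|\le\sqrt{2\langle S^*,X\rangle}+\sqrt{2|X_{00}-1|}.$$

So $d(X,X^*)^2\le4g(X)$, and Assumption 1 holds with $G=1$ and $\beta=0$.

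Let $\mathcal V_i$ be the set of block-diagonal matrices whose blocks are $\{0,\dots,i\}$, the pairs $\{j',j''\}$ with $j\le i$, and singletons. The map $\mathcal A$ sends $\mathcal V_i$ to vectors supported on $\{0,\dots,i+1\}$, and $\mathcal A^*$ sends such vectors into $\mathcal V_{i+1}$. Also $I,C\in\mathcal V_0$, and $b$ is supported on $\{0,1\}$. By induction $X\in\mathcal V_k$, so $X_{0j}=0$ for $j>k$. Now (9) and (10) give

$$g(X)\ge ka^2X_{00}+|X_{00}-1|\ge ka^2=\frac1{128k^2}.\qquad∎$$

On these problems $\kappa=12$ and $r^*=1$. Algorithm 1 therefore reaches $g\le\epsilon$ in $O(\log(1/\epsilon))$ inner iterations, uniformly in the dimension.

### 6.2 The factor $\kappa^2$ is necessary for rank-one updates

**Proposition 3.** *For every $n$, there is a problem satisfying Assumption 1 with $R_0=0$, $D_0=1$ and $\kappa=\sqrt n$, in which every $X$ with $d(X,\mathcal X^*)\le1/2$ has rank at least $3\kappa^2/4$.*

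*Proof.* Take $\phi=0$ and the constraint $X=I/n$, written in an orthonormal basis of $\mathbb S^n$. Let $\rho=L=1$. If $X$ has eigenvalues $\xi_i$, then

$$d(X,I/n)^2\le\sum_i\big(\sqrt{\xi_i}-n^{-1/2}\big)^2\le\sum_i|\xi_i-1/n|\le\sqrt n\,g(X).$$

So we may take $\mu=n^{-1/2}$. By (B4), $d(X,I/n)^2\ge1-\operatorname{rank}(X)/n$. ∎

A method that starts from zero and creates one column per iteration thus needs $\Omega(\kappa^2)$ iterations to match the first stage of Algorithm 1.

## 7 Conclusion

The operations of the feasible method, namely gradient steps, escaping steps and solves with $Q(R)$, suffice to solve degenerate SDP problems at a global linear rate and at the optimal rank. Damping $Q(R)$ by the squared distance bound takes the place of the random perturbation, and one regular point takes the place of LICQ on the whole variety.

Our contribution is theoretical. The algorithm takes the bounds $D_0$, $\mu$ and $L$ as input, and its constants are far too conservative for direct use. When the solution is not unique, we have verified the quadratic growth condition only near strictly complementary solutions. Choosing the parameters adaptively and obtaining a global linear rate in that case remain open.
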